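# Bisimulation Rigidity for Generic Stable Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switched linear system with a polyhedral Lyapunov function has finite bisimulation quotients on arbitrarily large working sets. We ask how much of the system these quotients retain when the only observation is whether the state has entered a target sublevel set. Suppose that the dimension is at least two and that the family of modes is invertible, strongly irreducible and proximal, which is the generic case for two or more modes. We prove that every stable switched linear system with the same quotients becomes conjugate to the given one, up to signs, once its deadbeat subspace is factored out. If both systems satisfy the hypothesis, the mode labels may also be erased. Bisimilarity then implies conjugacy modulo a finite group, under i.i.d. switching with any number of modes and under arbitrary switching with two modes. Under arbitrary switching with three modes this conclusion fails.

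## I. INTRODUCTION

Finite abstractions make model checking and automata-based synthesis available for control systems. Bisimulation quotients are especially useful, because they satisfy the same temporal logic formulas as the original system. Extending [2], Aydin Gol, Ding, Lazar and Belta [1] constructed such quotients for discrete-time switched linear systems with a polyhedral Lyapunov function. Their quotient describes the motion from a large sublevel set, the working set, to a small one, the target.

In this paper we ask the inverse question: *which systems have the same quotients?* We use a single observation, entrance into the target. A quotient is then a finite graph that contains no coordinates and no evident trace of the dimension. Call a system *rich* if its dimension is at least two and its family of modes is invertible, strongly irreducible and proximal. We obtain three results.

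1. If a rich system and any other stable system have the same quotients at all depths, then the second, modulo its deadbeat subspace, is linearly conjugate to the first up to the signs of the modes (Thm. IV.2). In particular, no system of lower dimension has these quotients.
2. One sufficiently deep quotient of a rich system determines the matrices, up to signs and conjugacy, to any prescribed accuracy. Here the competing systems obey fixed bounds on dimension, number of facets and contraction rates (Thm. IV.1).
3. Two rich systems that are bisimilar with their mode labels erased are conjugate modulo a finite group. This holds for i.i.d. switching with any number of modes (Thm. V.1), and for the arbitrary switching model of [1] with two modes (Cor. V.1). It fails for arbitrary switching with three modes (Example V.2).

Uniqueness theorems are classical when outputs are real-valued and linear. See [3], [4] for bisimulation of linear systems, and [5, Thm. 3] for the isomorphism of minimal switched linear realizations. Binary outputs were studied in [6], [7], where real-valued inputs are available to probe the threshold. In our setting neither the inputs nor the outputs are real-valued, and the initial states are unknown.

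The closest results that we know of are rigidity theorems for marked spectra [8], [9, Thms. 1.1 and 1.2]. They compare the leading eigenvalues of corresponding products, and they impose structural hypotheses on both families. In our first result the second family may be reducible, singular and of any dimension. In the third, no correspondence between products is given. An inverse problem of similar spirit for scalar random walks is solved in [10].

Our approach borrows a standard idea of geometric rigidity, which is to rescale the bisimulation at infinity and study the limit. With labels, convexity and the finite number of facets force the limit to be linear. Without labels, a renewal argument in the tradition of [11], [12] gives a smooth invariant, and we then show that the limit lies in finitely many linear graphs.

Sec. II collects preliminaries and Sec. III states the problem. Sec. IV treats labeled quotients, Sec. V treats hidden switching, and Sec. VI concludes.

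## II. PRELIMINARIES

We write $|x|$ for the Euclidean norm and call row vectors *covectors*. For a word $w=i_1\dots i_k$ over a finite set $\Sigma$, we put $|w|=k$ and $A_w=A_{i_k}\cdots A_{i_1}$. The empty word gives the identity.

### A. Polyhedral Lyapunov functions

**Definition II.1.** A *system* $S=(A,V)$ on $\mathbb R^n$ consists of matrices $(A_i)_{i\in\Sigma}$, called modes, and a norm $V(x)=\|Lx\|_\infty$ such that $V(A_ix)\le\rho V(x)$ for some $\rho\in(0,1)$ and all $i,x$. Its *target* is $D=\{V\le1\}$.

Every family that is asymptotically stable under arbitrary switching admits such a norm. We shall use the seminorms
$$V_j(x)=\max_{|w|=j}V(A_wx),$$
which satisfy $V_j(A_ix)\le V_{j+1}(x)\le\rho V_j(x)$.

### B. Products of matrices

A matrix is *proximal* if it has exactly one eigenvalue of maximal modulus, counted with multiplicity. A family of invertible matrices is *strongly irreducible* if it permutes no finite nonempty collection of nonzero proper subspaces.

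**Definition II.2.** A system is *rich* if $n\ge2$, its modes are invertible and form a strongly irreducible family, and some product of modes is proximal.

If $n\ge2$ and $|\Sigma|\ge2$, almost every family generates a Zariski dense subgroup of $GL_n$ and therefore has these properties [13], [12, Sec. 1].

For a rich system we fix a word $u$ such that $P=A_u$ is proximal with leading eigenvalue $\lambda\in(0,1)$, squaring if necessary. Then
$$\lambda^{-j}P^j\to vf$$
for a vector $v$ and a covector $f$ with $fv=1$ and $V(v)=1$. With $a$ ranging over all words, put
$$\Phi=\{fA_a\},\qquad \Delta=\{|fA_av|\}\setminus\{0\}.$$
Parts (a) and (b) of the next lemma are known; see [14] for (b).

**Lemma II.1.** Let $S$ be rich.

(a) The orbit of a nonzero vector or covector is not contained in a finite union of proper subspaces.

(b) The set $\Delta$ generates a dense subgroup of $(0,\infty)$.

(c) For every sequence $t_k\to\infty$ there are words $w_k$ such that $t_kV(A_{w_k}x)\to|fx|$, uniformly on bounded sets.

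*Proof.* (a) By Noetherianity there is a smallest finite union of subspaces containing the orbit. Each mode maps it into itself, and so permutes its components of top dimension. Hence the union is the whole space. Taking annihilators shows that the action on covectors is also strongly irreducible.

(b) Suppose that the group is discrete. It contains $\lambda=fPv$. If $fA_av$ and $fA_bv$ are nonzero, then $\lambda^{-j}fA_aP^jA_bv$ converges to $(fA_av)(fA_bv)\ne0$, and so is eventually equal to it. By (a), such covectors $fA_a$ and such vectors $A_bv$ span their spaces. Thus $P^j=\lambda^jvf$ for large $j$, contradicting invertibility.

(c) By (b), the semigroup generated by $\Delta$ is dense in the compact group $(0,\infty)/\lambda^{\mathbb Z}$. Given $\delta>0$, we can therefore choose finitely many products $\gamma=|fA_{a_1}v|\cdots|fA_{a_r}v|$ such that every $t>0$ satisfies $|\log(t\gamma\lambda^j)|<\delta$ for one of them and some integer $j$. As $t\to\infty$ we have $j\to\infty$. Write $j=j_0+\dots+j_r$ with all summands tending to infinity. Then
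$$P^{j_0}A_{a_1}P^{j_1}\cdots A_{a_r}P^{j_r}=\lambda^j(\pm\gamma\,vf+o(1)).$$
Letting $\delta$ decrease slowly with $k$ proves the claim. ∎

We also use the following classical theorem of Furstenberg, Guivarc'h and Raugi. See [15, Part A, Ch. III] or [16], applied to the transposed matrices.

**Theorem II.1.** Let the modes of a rich system be drawn i.i.d. with positive probabilities, and let $w_k$ be the word of the first $k$ draws. Almost surely there is a nonzero covector $\varphi$, unique up to a scalar, such that every limit point of $A_{w_k}/\|A_{w_k}\|$ has the form $z\varphi$ with $z\ne0$. The probability that $\varphi$ lies in any given proper subspace is zero.

## III. PROBLEM FORMULATION

We use the embedding transition system of [1], with $D$ as the only observed set. Input $i$ takes $x$ to $A_ix$. Since $D$ is invariant, it does not matter whether its states are frozen, as in [1], or continue to move. We let them move.

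Everything that can be observed from a state $x$ is recorded in the finite set of words
$$\mathcal L(x)=\{w: V(A_wx)>1\}.$$
Two states, possibly of different systems, are bisimilar exactly when these sets agree. As working sets we take the invariant sets $\{V_K\le1\}$, from which every trajectory reaches $D$ within $K$ steps. They exhaust $\mathbb R^n$.

**Definition III.1.** The *quotient of depth $K$* is the finite set
$$Q_K(S)=\{\mathcal L(x):V_K(x)\le1\},$$
with target state $\emptyset$ and transitions $\mathcal L\xrightarrow{\,i\,}\{w:iw\in\mathcal L\}$. Systems $S$ and $S'$ with the same index set are *bisimilar* if $Q_K(S)=Q_K(S')$ for all $K$.

This is the coarsest bisimulation quotient on the working set. Its states are named by their behavior, so two quotients are isomorphic exactly when they are equal. Two systems are bisimilar exactly when every state of either one is bisimilar to a state of the other. Observing further regions, as in [1], would only strengthen the hypothesis of bisimilarity.

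**Problem III.1.** Given a rich system $S=(A,V)$ on $\mathbb R^n$, determine the modes of the systems $S'=(B,V')$, on any space $\mathbb R^{n'}$, that are bisimilar to it.

Changes of coordinates are invisible in the quotients. So are changes of sign of individual modes, since $V$ is even.

**Example III.1.** The example of [1] has modes
$$A_1=\begin{pmatrix}-0.65&0.32\\-0.42&-0.92\end{pmatrix},\qquad A_2=\begin{pmatrix}0.65&0.32\\-0.42&-0.92\end{pmatrix}.$$
The matrix $A_2$ has negative determinant and nonzero trace, so it is proximal. A finite invariant collection of lines would consist of eigenlines of $A_2$, and $A_1^2$ would fix each of them. Since $A_1^2$ has no real eigenvalue, the system is rich.

**Remark III.1.** Neither strong irreducibility nor proximality can simply be omitted from the results below. Take $V=\|\cdot\|_\infty$ and the modes $\mathrm{diag}(\frac12,\frac13)$ and $\frac12\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. This family is irreducible and proximal, yet squaring all its entries gives a bisimilar system, through $y_i=x_i|x_i|$. Also, all systems with a single invertible mode are bisimilar, including the strongly irreducible ones given by scaled irrational rotations.

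## IV. RECOVERING THE MATRICES FROM THE QUOTIENT

Fix a rich system $S$. In Props. IV.1–IV.4, $S^k=(B^k,V^k)$ is a sequence of systems on $\mathbb R^d$ such that $Q_{2k}(S^k)=Q_{2k}(S)$. We assume that each $V^k$ is defined by a matrix with at most $l$ rows, and that $cV^k\le V^k_1\le\rho V^k$ for fixed $0<c<\rho<1$. After adjusting $c$ and $\rho$, we have for all $j$
$$cV_j\le V_{j+1}\le\rho V_j,\qquad cV^k_j\le V^k_{j+1}\le\rho V^k_j.\tag{1}$$
By John's theorem, we may change coordinates in each $S^k$ so that
$$|y|\le V^k_k(y)\le\sqrt d\,|y|.$$
Then $\|B^k_w\|\le\sqrt d\,\rho^{|w|}$. Passing to a subsequence, we assume that $B^k_i\to B_i$ for every $i$.

We call $x$ and $y$ *partners* if $(x,y)$ belongs to the relation under discussion.

**Proposition IV.1.** There is a closed relation $Z\subset\mathbb R^n\times\mathbb R^d$ with the following properties.

(a) Both projections of $Z$ are onto. On any subset of $Z$, $x$ is bounded if and only if $y$ is bounded. On $Z$, $x=0$ if and only if $y=0$.

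(b) If $(x,y)\in Z$, then $(A_ix,B_iy)\in Z$. Each $B_i$ is invertible.

(c) For each $r>0$ there is a seminorm $q_r(y)=\|Y_ry\|_\infty$, nonincreasing in $r$, such that on $Z$
$$|fx|\le r\ \Rightarrow\ q_r(y)\le1,\qquad q_r(y)<1\ \Rightarrow\ |fx|\le r.\tag{2}$$

*Proof.* Put $t_k^{-1}=\max_{|x|=1}V_k(x)$, so that $t_k\to\infty$. By irreducibility and compactness, there is a constant $C$ such that the symmetric convex hull of $\{A_ax:|a|<n\}$ contains the ball of radius $|x|/C$. Since $V_k(A_ax)\le V_k(x)$, it follows that
$$|x|/C\le V_k(t_kx)\le|x|.$$

Let $Z_k$ consist of the pairs $(x,y)$ such that the state $t_kx$ of $S$ is bisimilar to the state $y$ of $S^k$. For such a pair and every $j$, we have $V_j(t_kx)\le1$ if and only if $V^k_j(y)\le1$. Write $\xi=V_k(t_kx)$ and $\eta=V^k_k(y)$. Applying this equivalence at depths $k\pm j$ and using (1), we get
$$\xi\le\rho^{-j}\Rightarrow\eta\le c^{-j}\quad(j\ge0),\qquad \xi\le c^j\Rightarrow\eta\le\rho^j\quad(0\le j\le k).$$
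The same implications hold with $\xi$ and $\eta$ exchanged. Moreover, since the quotients of depth $2k$ agree, all points of a given bounded subset of either space have $Z_k$-partners when $k$ is large.

Pass to a subsequence along which $Z_k$ converges to a closed set $Z$ in the Painlevé–Kuratowski sense [17, Thm. 4.18]. This means that each point of $Z$ is a limit of points of $Z_k$, and that every cluster point of a sequence of points of $Z_k$ lies in $Z$. The estimates above give (a). The invariance in (b) is inherited from $Z_k$. If $B_iy=0$, then any partner $x$ satisfies $A_ix=0$, so $x=0$ and $y=0$.

For (c), fix $r$. By Lemma II.1(c), choose $w_k$ with $V(A_{w_k}t_kx)\to|fx|/r$. The seminorms $V^k(B^k_{w_k}\,\cdot)$ are uniformly bounded on the unit ball. Otherwise, along a subsequence, some $y_k\to0$ would satisfy $V^k(B^k_{w_k}y_k)=2$. Its partners $x_k\to0$ would satisfy $V(A_{w_k}t_kx_k)\to0$, contradicting bisimilarity.

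Let $p_r$ be a cluster point of these seminorms. On $Z$, the inequality $|fx|<r$ implies $p_r(y)\le1$, and $p_r(y)<1$ implies $|fx|\le r$. Since every $y$ has a partner, $p_{r'}\le p_r$ for $r'>r$. Then $q_r=\lim_{r'\downarrow r}p_{r'}$ satisfies (2). All these seminorms have the form $\|Y\cdot\|_\infty$ with $Y\in\mathbb R^{l\times d}$, because this form is preserved under bounded limits. ∎

At this stage a point $y$ could have many partners. For a covector $\varphi$, define
$$g_\varphi(y)=\min\{|\varphi x|:(x,y)\in Z\},\qquad g=g_f.$$
By Prop. IV.1(a), $g_\varphi(y)$ is lower semicontinuous in $y$ and continuous in $\varphi$. For every word $a$ and every $r>0$,
$$g_{fA_a}(y)\le r\iff q_r(B_ay)\le1.\tag{3}$$
The forward implication follows from invariance and (2). For the converse, (2) gives $|fA_ax|\le r$ for every partner $x$ of $\theta y$ with $0<\theta<1$, and we let $\theta\to1$. In particular,
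$$g_{fA_a}=g\circ B_a,\qquad g\circ B_u=\lambda g.\tag{4}$$

**Proposition IV.2.** The zero set of $g$ is a proper subspace $E$, and $E$ is the kernel of every $q_r$. On $F=\mathbb R^d/E$ there is a linear operator $H$ such that
$$g(e^{tH}y)=e^tg(y)\quad\text{for all }t\in\mathbb R,\ y\in F.$$

*Proof.* By (3) and (4), $q_{\lambda r}\circ B_u=q_r$. The kernels of the $q_r$ are nested, and those for $r$ and $\lambda r$ have equal dimension. Hence they all equal one $B_u$-invariant subspace $E$. By (2), partners of points of $E$ satisfy $fx=0$, so $E$ is proper. The function $g$ descends to $F$, where its sublevel sets are compact. The sets $\{g\le\lambda^j\}=B_u^j\{g\le1\}$ shrink to the origin of $F$, because $B_u^j\to0$. Thus $g$ vanishes exactly on $E$.

We next prove a compactness property.

(∗) *If $R_j:\mathbb R^d\to F$ are linear maps and $g\circ R_j\to\chi g$ pointwise, with $\chi>0$, then a subsequence converges to a map $R$ with $g\circ R=\chi g$. This map induces an automorphism of $F$.*

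The $R_j$ are bounded, since the sublevel sets of $g$ in $F$ are compact. Let $R$ be a subsequential limit. Lower semicontinuity gives $g(Ry)\le\chi g(y)$. If $r>g(Ry)$ and $0<\theta<1$, then $q_r(R_j\theta y)<1$ for large $j$, so $\chi g(\theta y)\le r$. Letting $\theta\to1$ gives $\chi g(y)\le r$, and hence $g\circ R=\chi g$. The function $g$ vanishes on the line through $y$ exactly when it vanishes on the line through $Ry$, so $\ker R=E$. This proves (∗).

By (∗), the group
$$\mathcal G=\{(R,\chi)\in GL(F)\times(0,\infty):g\circ R=\chi g\}$$
is closed, and so is its image in $(0,\infty)$. For a word $a$, (4) gives
$$g\circ(B_u^{-j}B_aB_u^j)=g_{\varphi_j},\qquad \varphi_j=\lambda^{-j}fA_aP^j\to(fA_av)f.$$
By (∗) again, the image of $\mathcal G$ contains $\Delta$. By Lemma II.1(b), it is all of $(0,\infty)$. A surjective homomorphism of second countable Lie groups has a surjective differential. Therefore $\mathcal G$ contains a one-parameter subgroup of the form $(e^{tH},e^t)$. ∎

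The next step uses the fact that the Lyapunov functions are polyhedral.

**Proposition IV.3.** For all $(x,y)\in Z$ and all words $a$, we have $|fA_ax|=g(B_ay)$. Consequently, $y$ determines its partner $x$ up to sign.

*Proof.* By invariance it suffices to show that $|fx|=g(y)$. Suppose that $g(y)<|fx|$. By (2) and (3), $q_r(y)=1$ for all $r$ strictly between these two numbers. By Prop. IV.2, $q_{e^t}(y)=q_1(e^{-tH}y)$.

Now $q_1$ is the maximum of finitely many linear functionals. One of them, $\ell$, therefore satisfies $\ell(e^{-tH}y)=1$ for uncountably many $t$, and by analyticity for all $t$. Hence $q_r(y)\ge1$ for all $r$. But $q_r(y)\le\frac12$ when $r>g(2y)$, a contradiction.

If $x$ and $x'$ are partners of $y$, then every covector in $\Phi$ annihilates $x-x'$ or $x+x'$. By Lemma II.1(a), $x'=\pm x$. ∎

**Proposition IV.4.** We have $d=n$, and there is $T\in GL_n(\mathbb R)$ such that $T^{-1}B_iT=\pm A_i$ for each $i$.

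*Proof.* *Step 1: $E$ is a hyperplane.* Choose $\varphi=fA_a$ not proportional to $f$. By Props. IV.1(a) and IV.3, the product $(fx)(\varphi x)$, where $x$ is a partner of $y$, is a well-defined continuous function of $y$. It takes both signs, since every $x$ has a partner. Its zero set is $E\cup B_a^{-1}E$. If $E$ had codimension at least two, the complement of this set would be connected, which is impossible.

Thus $\dim F=1$. The function $g$ is even and has compact sublevel sets in $F$, so Prop. IV.2 gives $g(y)=|f'y|^\alpha$ for a covector $f'$ and some $\alpha>0$. Therefore
$$|fA_ax|=|f'B_ay|^\alpha\quad\text{on }Z,\text{ for all words }a.\tag{5}$$

*Step 2: $d=n$.* Choose words $a_1,\dots,a_n$ such that $x_m=fA_{a_m}x$ are coordinates on $\mathbb R^n$, and put $y_m=f'B_{a_m}y$. Then $|x_m|=|y_m|^\alpha$ on $Z$. Partners of the coordinate vectors show that the functionals $y_m$ are independent. If they all vanish at $y$, then $x=0$, and hence $y=0$. So they are coordinates on $\mathbb R^d$.

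*Step 3: $\alpha=1$.* By Lemma II.1(a), there is a word $a$ with $fA_ax=\sum c_mx_m$ and $c_1c_2\ne0$. Write $f'B_ay=\sum c'_my_m$. Applying (5) to the coordinate vectors gives $|c_m|=|c'_m|^\alpha$. Applying it to the point with coordinates $(1/c_1,1/c_2,0,\dots,0)$ gives $2=|\pm1\pm1|^\alpha$. Hence $\alpha=1$.

*Step 4: the signs.* The relation $Z$ now lies in the graphs of the $2^n$ invertible maps $T$ defined by $y_m=\pm x_m$. There are countably many covectors of the form $fA_a\pm f'B_aT$. Choose $x$ outside the kernels of all the nonzero ones, and let $Tx$ be a partner of $x$. By (5), this $T$ satisfies $fA_a=\pm f'B_aT$ for every $a$. Consequently,
$$fA_aA_i=\pm f'B_aB_iT=\pm fA_aT^{-1}B_iT.$$
Thus $\Phi$ lies in the union of the left kernels of $A_i-T^{-1}B_iT$ and $A_i+T^{-1}B_iT$. By Lemma II.1(a), one of these two matrices is zero. ∎

**Theorem IV.1.** Let $S$ be rich. Fix positive integers $d,l$ and numbers $0<c<\rho<1$ and $\varepsilon>0$. There is a depth $K$ with the following property. Let $S'=(B,V')$ be a system on $\mathbb R^d$ such that $V'$ is defined by at most $l$ rows,
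$$cV'(y)\le\max_iV'(B_iy)\le\rho V'(y)\quad\text{for all }y,$$
and $Q_K(S')=Q_K(S)$. Then $d=n$, and there are $T\in GL_n(\mathbb R)$ and signs $\epsilon_i$ such that $\|T^{-1}B_iT-\epsilon_iA_i\|<\varepsilon$ for all $i$.

*Proof.* Otherwise, choose a counterexample $S^k$ for each $K=2k$. By Prop. IV.4, $d=n$, and suitable conjugates of a subsequence of the $B^k$ converge to $(\pm A_i)_{i\in\Sigma}$. This is a contradiction. ∎

We can now answer Prob. III.1. The *deadbeat subspace* of a system $(B,V')$ on $\mathbb R^{n'}$ is $N=\bigcap_{|w|=n'}\ker B_w$.

**Theorem IV.2.** Let $S$ be rich, and let $S'=(B,V')$ be any system on $\mathbb R^{n'}$ bisimilar to $S$. There are signs $\epsilon_i$ and a surjective linear map $M:\mathbb R^{n'}\to\mathbb R^n$ with kernel $N$ such that
$$MB_i=\epsilon_iA_iM\quad\text{for all }i.$$
In particular, $n'\ge n$. If $n'=n$, or if the $B_i$ are invertible, then $B_i=\epsilon_iM^{-1}A_iM$.

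*Proof.* The kernels $N_j$ of $V'_j$ increase and satisfy $N_{j+1}=\bigcap_iB_i^{-1}N_j$. Hence $N_j=N$ for $j\ge n'$, and $N$ is invariant.

Replace $V$ and $V'$ by $V_{n'}$ and $V'_{n'}$. This preserves bisimilarity, because $\mathcal L(x)$ determines whether $V_{n'}(A_wx)\le1$. The second system then descends to $\mathbb R^{n'}/N$, which is nonzero because $S$ has arbitrarily late entrance times. On this space $V'_{n'}$ and $V'_{n'+1}$ are both norms, so Thm. IV.1 applies with every $\varepsilon$.

Thus the space has dimension $n$, and the induced modes satisfy $T_k^{-1}B_iT_k\to\epsilon_iA_i$ for suitable $T_k$ and fixed signs. A limit point $M\ne0$ of $T_k^{-1}/\|T_k^{-1}\|$ satisfies $MB_i=\epsilon_iA_iM$. Its range is invariant under the $A_i$, so $M$ is an isomorphism from $\mathbb R^{n'}/N$ onto $\mathbb R^n$. ∎

**Remark IV.1.** The subspace $N$ can be nonzero. The modes $A_i\oplus0$ with the norm $\max(V(x),|z|)$ form a system bisimilar to $S$. Also, Thm. IV.1 cannot give exact conjugacy for every rich system, since there are only countably many finite quotients.

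## V. RIGIDITY UNDER HIDDEN SWITCHING

For verification, [1] erases the mode labels. A bisimulation may then match the modes differently at different states, so the argument of Sec. IV no longer applies. In this section both systems are assumed to be rich. We begin with random switching.

### A. Random switching

Let the modes of $S$ and $S'$ be drawn i.i.d. according to positive probability vectors $\mu$ and $\mu'$. The index sets may differ. A *coupling* is a nonnegative matrix $\pi$ with row sums $\mu$ and column sums $\mu'$. Only its support will matter, so we fix one coupling for each of the finitely many possible supports.

**Definition V.1.** A relation $\mathcal R\subset\mathbb R^n\times\mathbb R^{n'}$ is *matched* if for each $(x,y)\in\mathcal R$ there is a coupling $\pi$ such that $(A_ix,B_jy)\in\mathcal R$ whenever $\pi_{ij}>0$. The systems are *probabilistically bisimilar* if there is a matched relation, with both projections onto, on which $x\in D\iff y\in D'$.

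This is the coupling form of the notion in [18]. A *strategy* assigns one of the fixed couplings to each pair of words of equal length. It generates a random pair of switching sequences, each of which is i.i.d. with the prescribed law. Every point of a matched relation has a *valid* strategy, meaning one that keeps the pair of states in the relation.

Let $\tau(x)$ be the random entrance time into $D$ from $x$. With $w_k$ as in Thm. II.1, put
$$\beta(s)=\lim_k\big(\mathbb E\|A_{w_k}\|^s\big)^{1/k},\qquad J(x)=\mathbb E\,\beta(s)^{-\tau(x)}.$$
Choose $c>0$ with $V(A_ix)\ge cV(x)$ for all $i,x$. Using the operator norm of $V$, we see that $c^s\le\beta(s)\le\rho^s$ and that $\log\beta$ is Lipschitz on $[0,\infty)$.

The following lemma is a variant, for contracting products, of the renewal theorems in [11], [12]. We give a direct proof by the classical Choquet–Deny method.

**Lemma V.1.** Let $S$ be rich and $s\ge1$. There is a finite measure $\nu$ on the unit covectors such that $h(x)=\int|\varphi x|^s\,d\nu(\varphi)$ is positive for $x\ne0$, and $J(x)/h(x)\to1$ as $|x|\to\infty$.

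*Proof.* *Step 1: an eigenfunction.* Apply the Schauder–Tychonoff theorem to the map
$$\nu\mapsto\sum_i\mu_i\int|\varphi A_i|^s\,\delta_{\varphi A_i/|\varphi A_i|}\,d\nu(\varphi),$$
normalized to act on probability measures. This gives $\nu$ with $\sum_i\mu_ih(A_ix)=\beta h(x)$ for some $\beta>0$. The zeros of $h$ form a proper invariant subspace, so $h>0$ away from the origin. Iterating the identity shows that $\beta=\beta(s)$.

Optional stopping gives $h(x)=\mathbb E[\beta^{-\tau}h(x_\tau)]$, where $x_\tau$ is the state at entrance. For $x\notin D$ we have $c<V(x_\tau)\le1$. Hence $\psi=J/h$ lies between two positive constants outside $D$. There it is *harmonic*, in the sense that
$$\psi(x)=\sum_i\frac{\mu_ih(A_ix)}{\beta h(x)}\,\psi(A_ix).$$
The weights are positive, sum to one, and are unchanged by dilation.

*Step 2: equicontinuity.* Since $D$ is convex and invariant, $J(x)\le J(z)+J(z')$ whenever $x$ lies on the segment $[z,z']$. Suppose that $|x-x'|\le\delta^2|x|$ with $\delta$ small. Taking $z=e^\delta x'$ and $z'=(x-x')/(1-e^{-\delta})$, and using $J\le1+Ch$, we obtain for large $x$
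$$\psi(x)\le\psi(e^\delta x')+O(\delta)+1/h(x).$$
Fix $\eta>0$ and put $\bar\psi(x)=\eta^{-1}\int_0^\eta\psi(e^tx)\,dt$. Then $\bar\psi$ is harmonic outside $D$, and
$$\bar\psi(x)\le\bar\psi(x')+O_\eta(\delta)+1/h(x).$$
Thus $\bar\psi(t_k\,\cdot)$ converges locally uniformly on $\mathbb R^n\setminus\{0\}$ along some sequence $t_k\to\infty$. The limit $U$ is bounded, even and harmonic, and satisfies
$$|U(x)-U(x')|\le C\,(|x-x'|/|x|)^{1/2}.\tag{6}$$

*Step 3: $U$ is constant.* Let $R$ be a proximal product of modes, with spectral radius $\gamma$. Put $b=\sup_x\,(U(\gamma x)-U(x))$. By (6), some limit $U^*$ of dilates of $U$ is harmonic and satisfies $U^*(\gamma x)-U^*(x)\le b$, with equality at some point. By harmonicity, equality holds on the whole orbit of that point.

By Lemma II.1(a), this orbit contains a point $z$ with a nonzero component along the leading eigenvector of $R$. Then $R^{j+1}z=\pm\gamma R^jz+o(|R^jz|)$. By (6),
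$$U^*(R^{j+1}z)-U^*(R^jz)\to b.$$
As $U^*$ is bounded, $b=0$. The same argument applies to $-U$, so $U(\gamma\,\cdot)=U$.

If $fA_av\ne0$, then $A_aP^j$ is proximal for large $j$, with spectral radius $\lambda^j(|fA_av|+o(1))$. The closed group of dilations preserving $U$ therefore contains $\Delta$, and so equals $(0,\infty)$. Hence $U$ is a continuous harmonic function on projective space. The sets where it attains its maximum and its minimum are closed and invariant, so both contain the direction of $v$. Thus $U$ is constant.

*Step 4: conclusion.* Every trajectory starting in $\{V>t_k\}$ enters the shell $\{ct_k<V\le t_k\}$. By harmonicity, the values of $\bar\psi$ beyond this shell are averages of its values on the shell. So $\bar\psi$ has a limit at infinity. Since $J$ is nondecreasing along rays,
$$e^{-s\eta}\psi(x)\le\bar\psi(x)\le e^{s\eta}\psi(e^\eta x).$$
Hence $\limsup\psi\le e^{2s\eta}\liminf\psi$ at infinity. Letting $\eta\to0$ shows that $\psi$ has a positive limit, and we rescale $\nu$ to make this limit one. ∎

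**Proposition V.1.** Let $S$ and $S'$ be rich and probabilistically bisimilar. There are homogeneous polynomials $h,h'$ of the same even degree, positive away from the origin, and a matched relation $Z$, with both projections onto, such that $h(x)=h'(y)$ on $Z$.

*Proof.* Choose an even integer $s$ and a real number $s'$ with $\beta(s)=\beta'(s')$. Taking $s$ large ensures that $s,s'>\max(n,n')$. Let $h,h'$ be given by Lemma V.1 for these exponents, and put $\kappa=s/s'$. Related states have the same law of entrance time, so they satisfy $J(x)=J'(y)$.

Let $Z$ consist of all limits of $(x_j/t_j,\,y_j/t_j^\kappa)$, where $t_j\to\infty$ and $x_j,y_j$ are related. By Lemma V.1, both projections of $Z$ are onto and $h(x)=h'(y)$ on $Z$. Passing to subsequences on which the coupling is constant shows that $Z$ is matched. It remains to prove that $\kappa=1$, since then $h'$, like $h$, is a polynomial of degree $s$.

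Put $H=h^{1/s'}$ and $H'=(h')^{1/s'}$. These functions are even, of class $C^{n'}$ away from the origin, and homogeneous of degrees $\kappa$ and $1$ respectively.

Take a line $x(t)=x_0+tx_1$ with $x_0,x_1$ independent. For each $t$, choose a $Z$-partner $y(t)$ and a valid strategy $\sigma(t)$. Strategies form a countable product of finite sets, so the triples $(t,y(t),\sigma(t))$ form an uncountable subset of a separable metric space. One of them is therefore not isolated. After shifting the parameter, we obtain nonzero numbers $\theta_j\to0$ such that
$$y(\theta_j)\to y_0:=y(0),\qquad\sigma(\theta_j)\to\sigma(0).$$

Sample $n'+1$ independent runs of $\sigma(0)$, indexed by $m=0,\dots,n'$. Let $(w_{m,k},w'_{m,k})$ be their prefixes of length $k$, and let $\varphi_m,\varphi'_m$ be their limit covectors. By Thm. II.1, we may fix an outcome with the following properties.

- The covectors can be normalized so that $\varphi_mx_0=\varphi'_my_0=1$.
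- The numbers $b_m=\varphi_mx_1$ are distinct.
- The covectors $\varphi'_1,\dots,\varphi'_{n'}$ form a basis, so that $\varphi'_0=\sum_{m\ge1}c_m\varphi'_m$ for some $c_m$.

Define
$$\Psi_{m,k}(t)=\frac{H(A_{w_{m,k}}x(t))}{H(A_{w_{m,k}}x_0)},\qquad \Theta_{m,k}(y)=\frac{H'(B_{w'_{m,k}}y)}{H'(B_{w'_{m,k}}y_0)}.$$
These ratios are unchanged when the matrices are normalized. As $k\to\infty$, their derivatives up to order $n'$, at $t=0$ and at $y=y_0$, therefore converge to those of $(1+b_mt)^\kappa$ and of $\varphi'_my$.

For large $k$, the inverse function theorem gives a $C^{n'}$ function $\Lambda_k$ such that
$$\Theta_{0,k}=\Lambda_k(\Theta_{1,k},\dots,\Theta_{n',k})\quad\text{near }y_0.$$
The derivatives of $\Lambda_k$ up to order $n'$ at $(1,\dots,1)$ converge to those of the linear function $\xi\mapsto\sum_{m\ge1}c_m\xi_m$.

Fix such a $k$. For large $j$, the strategies $\sigma(\theta_j)$ and $\sigma(0)$ agree to depth $k$, and so $\Psi_{m,k}(\theta_j)=\Theta_{m,k}(y(\theta_j))$ for all $m$. Thus the zeros of
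$$\Psi_{0,k}-\Lambda_k(\Psi_{1,k},\dots,\Psi_{n',k})$$
accumulate at $0$, and its derivatives up to order $n'$ vanish there. Letting $k\to\infty$ gives
$$\kappa(\kappa-1)\cdots(\kappa-r+1)\Big(b_0^r-\sum_{m\ge1}c_mb_m^r\Big)=0,\qquad r=0,\dots,n',$$
where the product in front is $1$ for $r=0$. The Vandermonde matrix of the $b_m$ is invertible, so the last factor is nonzero for some $r$. Hence $\kappa$ is a positive integer. Exchanging the two systems shows that $1/\kappa$ is also a positive integer. ∎

**Theorem V.1.** Let $S$ and $S'$ be rich and probabilistically bisimilar. Then $n=n'$, and there are $T\in GL_n(\mathbb R)$ and a finite group $G\subset GL_n(\mathbb R)$ such that, as measures on cosets,
$$\sum_j\mu'_j\,\delta_{GT^{-1}B_jT}=\sum_i\mu_i\,\delta_{GA_i}=\sum_i\mu_i\,\delta_{GA_ig}\quad\text{for all }g\in G.\tag{7}$$
If the numbers $|\det A_i|$ are distinct, one can take $G=\{\pm I\}$. Conversely, (7) implies probabilistic bisimilarity for suitable polyhedral Lyapunov functions.

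*Proof.* Take $h,h'$ and $Z$ from Prop. V.1. Let $W$ be the union of all matched relations contained in $\{h(x)=h'(y)\}$. It is matched and contains $Z$. Since there are finitely many couplings, the Zariski closure of a matched relation is matched. Hence $W$ is a real algebraic set.

For each coupling, the points that it keeps in $W$ form a Zariski closed set. On an irreducible subset of $W$, one coupling therefore works at all points. The images of that subset are again irreducible. By induction, one strategy is valid at all its points.

Since $W$ projects onto $\mathbb R^n$, it has an irreducible component whose projection to $\mathbb R^n$ is Zariski dense. Let $C$ be any such component. Choose $(x_0,y_0)\in C$ with $x_0\ne0$, so that $y_0\ne0$. Sample $\max(n,n')$ independent runs of a strategy valid on $C$. By Thm. II.1, we may assume that the limit covectors $\varphi_m$ and $\varphi'_m$ span their respective spaces and satisfy $\varphi_mx_0=\varphi'_my_0=1$. Along each run,
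$$\frac{h(A_wx)}{h(A_wx_0)}=\frac{h'(B_{w'}y)}{h'(B_{w'}y_0)}\quad\text{on }C.$$
In the limit, $|\varphi_mx|=|\varphi'_my|$ on $C$. By irreducibility and the normalization, $\varphi_mx=\varphi'_my$ on $C$. Thus each of $x$ and $y$ is a linear function of the other on $C$. As $C$ is Zariski closed and has dense projection, it is the graph of an injective linear map $T$. By symmetry, $n=n'$.

Define $W_0$ in the same way for the pair $(S,S)$, with $h$ on both sides. It contains the diagonal, so the preceding argument applies to it. Let $G$ be the set of linear maps whose graphs lie in $W_0$. These maps are invertible and their graphs are components of $W_0$, so $G$ is finite. Inverses and composites of matched relations are matched, as one sees by gluing couplings. Hence $G$ is a group, and it contains $-I$.

Take a coupling $\pi$ that works on the graph of $T$. If $\pi_{ij}>0$, then the graph of $B_jTA_i^{-1}$ lies in $W$, and so $T^{-1}B_jTA_i^{-1}\in G$. This gives the first equality in (7). Likewise, for $g\in G$ there is a coupling of $\mu$ with itself on whose support $A_jgA_i^{-1}\in G$. This gives the second equality.

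Suppose that the $|\det A_i|$ are distinct. Then $A_jgA_i^{-1}\in G$ forces $i=j$, so every mode normalizes $G$. Some power of $P$ then commutes with $G$, which makes $v$ a common eigenvector of $G$. The finitely many nonzero common eigenspaces of $G$ are permuted by the modes. One of them must be $\mathbb R^n$, and so $G=\{\pm I\}$.

Conversely, assume (7), choose $\rho_1\in(\rho,1)$, and put
$$V^*(x)=\max_{g\in G,\ w}\rho_1^{-|w|}V(gA_wx).$$
Only finitely many words contribute, so $V^*$ is a polyhedral norm. By (7), it is $G$-invariant and is contracted by all $A_i$ and all $T^{-1}B_jT$. With the Lyapunov functions $V^*$ and $V^*\circ T^{-1}$, the relation $\{(x,Tgx):x\in\mathbb R^n,\ g\in G\}$ is matched and respects the targets. ∎

### B. Arbitrary switching

The transition system used for verification in [1] has an unlabeled transition from $x$ to each $A_ix$. We call two systems *bisimilar under arbitrary switching* if there is a bisimulation between these transition systems with both projections onto. Explicitly, related states $x,y$ satisfy $x\in D\iff y\in D'$, each $A_ix$ is related to some $B_jy$, and each $B_jy$ is related to some $A_ix$.

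**Corollary V.1.** Let $S$ and $S'$ be rich systems with two modes each that are bisimilar under arbitrary switching. Then $n=n'$, and (7) holds with uniform probabilities for some $T$ and some finite group $G$. If $|\det A_1|\ne|\det A_2|$, then $B_i=\pm TA_iT^{-1}$ for $i=1,2$, possibly after exchanging $B_1$ and $B_2$.

*Proof.* A bipartite graph with two vertices on each side and no isolated vertex has a perfect matching. The bisimulation is therefore matched for the uniform probabilities, and Thm. V.1 applies. ∎

**Example III.1 (continued).** Here $\det A_1=0.7324$ and $\det A_2=-0.4636$. Among rich two-mode systems of all dimensions, the example of [1] is thus determined by its unlabeled quotients, up to coordinates, signs and the order of the modes.

The last two examples show that neither the finite group nor the restriction to two modes can be removed.

**Example V.1.** Let $V=V'=\|\cdot\|_\infty$, $C=\frac14\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ and $g=\mathrm{diag}(1,-1)$. Take $A=(C,Cg)$ and $B=(gC,Cg)$. The matrices $C$, $Cg$ and $gC$ are proximal and no two share an eigenline, so both systems are rich. The relation $y\in\{x,gx\}$ is a bisimulation under arbitrary switching. However, $\det C>0$, while both modes of $B$ have negative determinant. The systems are not conjugate up to signs and order.

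**Example V.2.** Let $V=\|\cdot\|_\infty$. For $t\in[1,2]$, take
$$A_1=\frac14\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad A_2=\frac1{16}I,\qquad A_3=\frac1{16}\begin{pmatrix}3&1\\0&t\end{pmatrix}.$$
This system is rich, because $A_3$ is proximal and its eigenlines are not orthogonal. Consider the slices $\mathcal S_j=\{4^{j-1}<V\le4^j\}$ for $j\ge1$, and put $\mathcal S_j=D$ for $j\le0$. We have
$$V(A_2x)=V(x)/16\le V(A_3x)\le V(x)/4=V(A_1x).$$
Hence every point of $\mathcal S_j$ has successors in exactly the slices $\mathcal S_{j-1}$ and $\mathcal S_{j-2}$, whatever the value of $t$. All these systems are therefore bisimilar under arbitrary switching. Their sets of determinants $\{\frac1{16},\frac1{256},\frac{3t}{256}\}$ differ, so no two are conjugate modulo a finite group.

## VI. CONCLUSIONS

For a rich system, the finite quotients of [1] together determine the dimension and the matrices, up to coordinates, signs and deadbeat states, even when only the target is observed. Between rich systems, the mode labels can be erased at the cost of a finite group, provided that switching is i.i.d. or each system has two modes. Our proof gives no explicit bound on the depth in Thm. IV.1. We also leave open whether rigidity under arbitrary switching holds for almost every system with three or more modes.
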